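# Optimal Regret for Multiple-play Stochastic Bandits with Prioritized Arm Capacity Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper closes the regret gap of MSB-PRS (Xie et al. 2026), a bandit model in which $K$ plays with priority weights and movement costs share the random capacities of $M$ arms. The known instance independent bounds are $\Omega(\sqrt{MKT})$ and $O(K\sqrt{MT\ln KT})$, and the known instance dependent bounds differ by a factor of order $K^2$. We show that neither instance independent bound is tight. For horizons above a polynomial threshold, the minimax regret is, up to absolute constants,
$$\alpha_1\sigma\sqrt{MKT}+\alpha_1\mu_{\max}K\sqrt{T\ln\min\{M,K\}},$$
where $\alpha_1$ is the largest weight, $\sigma$ the noise level and $\mu_{\max}$ the largest mean reward. We also find the exact optimal coefficient of $\ln T$ for every instance with Gaussian rewards. It is at most $2\alpha_1^2\sigma^2(M-1)/\Delta$, where $\Delta$ is the utility gap. One anytime algorithm attains both limits by solving at most two matching problems per round. It is optimistic about rewards and pessimistic about capacities.

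## 1 Introduction

In a multi-play multi-armed bandit (MP-MAB), a learner spreads several plays over a set of arms and learns from the rewards they return (Anantharam et al. 1987). Recent variants let plays share an arm, as tasks share a server (Chen and Xie 2022; Wang et al. 2022; Xie et al. 2024). Xie et al. (2026) introduced MSB-PRS, where an arm's capacity is random and is handed out in order of priority.

Their upper confidence bound (UCB) algorithm has regret
$$O\big(\alpha_1(\sigma+1)(\mu_{\max}+1)K\sqrt{MT\ln KT}\big),$$
against a lower bound of $\Omega(\alpha_1\sigma\sqrt{MKT})$. Their instance dependent upper and lower bounds have orders $MK^2\ln(KT)/\Delta$ and $M\ln T/\Delta$. They leave the gap as an open problem.

There are three obstacles to closing it. First, a visit to an arm yields up to $K$ reward samples but only one capacity sample. Optimism about capacity can therefore draw $K$ plays to an arm that one play could have explored. Second, priorities and costs couple the plays, so moving one play may displace a chain of others. Third, the play that first finds an arm attractive need not be the cheapest one with which to explore it.

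### 1.1 Contributions

**Fundamental learning limits.** We show that unknown capacities alone force regret $\Omega(\alpha_1\mu_{\max}K\sqrt{T\ln\min\{M,K\}})$, even with noiseless rewards (Theorem 1). We also give an explicit asymptotic lower bound $\kappa\ln T$ for every Gaussian instance, including those with several optimal allocations (Theorem 2).

**Efficient learning algorithms.** **(1) Computational efficiency.** Our algorithm, `MSB-PRS-OPP`, takes $O(MK^3)$ time per round. Like the earlier algorithm, it uses $\sigma$, the weights and the costs. It does not need $T$, $\mu_{\max}$ or $\Delta$. **(2) Sample efficiency.** It matches the minimax lower bound up to an absolute constant (Theorem 7 and Corollary 8), and it attains $\kappa$ exactly (Theorem 9). The main observation is that if the first unit of an arm's capacity is not worth using, then no later unit is. Underestimating the capacity of an unused arm therefore costs nothing.

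## 2 Related Work

The closest work is Xie et al. (2026). We use their model and their reduction of the offline problem to bipartite matching. We know of no later improvement of their regret bounds. Chen and Xie (2022) and Xie et al. (2024) consider random capacities without priorities.

Wang et al. (2022) and Li et al. (2025) study deterministic capacities that must be inferred from rewards. Wang et al. already combine lower confidence bounds on capacity with exploration by a single play. Single-play exploration goes back to Anantharam et al. (1987) and Combes et al. (2015). In their model, learning capacities contributes to the coefficient of $\ln T$. In MSB-PRS it turns out not to.

Our constant $\kappa$ is of the type introduced by Graves and Lai (1997). Its minimum over plays resembles the minimum over positions in Lagrée et al. (2016). Cuvelier et al. (2021) compute such constants for linear combinatorial semi-bandits by convex optimization. Exchange arguments appear in matroid bandits (Kveton et al. 2014).

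Our reward bonus and its peeling analysis adapt MOSS (Audibert and Bubeck 2009), its anytime version (Degenne and Perchet 2016) and kl-UCB++ (Ménard and Garivier 2017). Clipping errors at a fraction of the gap follows Wang and Chen (2017).

## 3 MSB-PRS Model

### 3.1 Model Setting

There are $M\ge2$ arms and $K\ge2$ plays. Write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $J=\min\{M,K\}$.

**Arm model.** In each round, arm $m$ draws a capacity $D_m\in[d_{\max}]$. Each unit of capacity carries a $\sigma$-subgaussian reward with mean $\mu_m>0$. All draws are independent, and their laws are unknown and do not change over time. Let $\mu_{\max}=\max_m\mu_m$ and $P_{m,j}=\mathbb P[D_m\ge j]$. Note that $P_{m,1}=1$.

**Play and priority model.** The plays have known weights $\alpha_1\ge\dots\ge\alpha_K>0$. Sending play $k$ to arm $m$ has a known cost $c_{k,m}\in[0,\infty]$. We assume that every play has a finite-cost arm and every arm has a finite-cost play.

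An *action profile* $a\in[M]^K$ sends each play to an arm at finite cost. It puts $N_m(a)$ plays on arm $m$, and $\operatorname{supp}(a)$ is the set of arms it uses.

**Prioritized capacity sharing model.** The plays on an arm are ranked by index, so heavier plays come first. Let $\ell_k(a)$ be the rank of play $k$. The play is *served* if $\ell_k(a)\le D_{a_k}$.

**Rewards and feedback.** A served play earns $\alpha_k$ times the reward of its unit, and an unserved play earns nothing. The learner observes the reward of every served play and the capacity of every used arm.

### 3.2 Problem Formulation

A *slot* is a pair $(m,j)\in[M]\times[K]$. An array $w$ of slot values is *admissible* if $w_{m,j}$ is nonincreasing in $j$. Define
$$U(a;w)=\sum_{k=1}^K\big(\alpha_kw_{a_k,\ell_k(a)}-c_{k,a_k}\big).$$
The expected utility of $a$ is $U(a;w^*)$, where $w^*_{m,j}=\mu_mP_{m,j}$. Let $V=\max_aU(a;w^*)$ and $\operatorname{gap}(a)=V-U(a;w^*)$. If $a^{(t)}$ is played in round $t$, the regret is
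$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\operatorname{gap}(a^{(t)}).$$
Let $\Delta$ be the smallest positive gap and $\Delta_{\max}$ the largest gap. We also write $\|\alpha\|_1=\sum_k\alpha_k$ and $A=\sum_{k\ge2}\alpha_k$. The letter $C$ denotes an absolute constant that may change from line to line.

## 4 Fundamental Learning Limits

Rewards and capacities impose separate instance independent lower bounds.

**Theorem 1.** *Fix the weights, $\sigma>0$, $\bar\mu>0$ and $T\ge\max\{3M\sigma^2/\bar\mu^2,\ln K\}$. Consider instances with $\mu_{\max}\le\bar\mu$, $d_{\max}=K$ and costs in $\{0,\infty\}$. For every algorithm:*

*(a) for each $j\in[K]$, some instance has $\mathrm{Reg}_T\ge\frac1{27}\sigma\alpha_j\sqrt{j(M-1)T}$;*

*(b) for each $q\in\{2,\dots,J\}$, some instance with deterministic rewards has*
$$\mathrm{Reg}_T\ge\frac1{36}\bar\mu\sqrt{T\ln q}\,\sum_{k\ge q}\alpha_k .$$

Part (a) extends Theorem 1 of Xie et al. (2026) to unequal weights. The idea of part (b) is to pin high-priority plays to the first units of $q-1$ arms. The remaining plays then face a problem of prediction with $q$ experts, and they all receive the same capacity samples.

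For the instance dependent bound, let $\mathcal O$ be the set of arms used by at least one optimal profile. For $m\notin\mathcal O$ define
$$g_{k,m}=\min\{\operatorname{gap}(a):a_k=m,\ N_m(a)=1\},\qquad g_m=\min_kg_{k,m},\qquad \delta_m=\min_k\frac{g_{k,m}}{\alpha_k},$$
with $\min\emptyset=\infty$. Both $g_m$ and $\delta_m$ are positive and finite. The number $g_m$ is the price of one sample from arm $m$. The number $\delta_m$ is how far $\mu_m$ must rise before some play should move there. Set $g_m=0$ for $m\in\mathcal O$, and put
$$\kappa=\sum_{m\notin\mathcal O}\frac{2\sigma^2g_m}{\delta_m^2}.$$

An algorithm is *consistent* if $\mathrm{Reg}_T=o(T^p)$ for all $p>0$, on every instance with the given weights and costs whose rewards are Gaussian with variance $\sigma^2$.

**Theorem 2.** *On every such instance, every consistent algorithm has $\liminf_{T\to\infty}\mathrm{Reg}_T/\ln T\ge\kappa$.*

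The key step is to show that exploring several arms at once, or one arm with several plays, brings no discount.

Since $\Delta\le g_m\le\alpha_1\delta_m$ for $m\notin\mathcal O$,
$$\kappa\le\frac{2\alpha_1^2\sigma^2(M-1)}{\Delta}.\tag{1}$$
Equality holds with equal weights, zero costs, capacities equal to $K$, and $\mu_m=\mu_1-\Delta/\alpha_1$ for $m\ge2$. This is the instance used in Theorem 2 of Xie et al. (2026). That theorem is stated with the factor $\alpha_1$, and the correct power is $\alpha_1^2$.

## 5 Efficient Learning Algorithms

### 5.1 Efficient Computation Oracle

**Bipartite graph formulation.** A *matching* is an injection $x$ from plays to slots that uses only finite costs. For $I\subseteq[K]$, let $W_w(x,I)$ be the sum of $\alpha_kw_{m,j}-c_{k,m}$ over $k\in I$, where $(m,j)=x(k)$. The weight of $x$ is $W_w(x)=W_w(x,[K])$.

A profile $a$ gives the matching $k\mapsto(a_k,\ell_k(a))$, whose weight is $U(a;w)$. Conversely, a matching induces a profile by forgetting the slot numbers. For admissible $w$, the utility of this profile is at least the weight of the matching. Indeed, moving an arm's plays to its first slots cannot lower the weight, and neither can sorting them by priority, by the rearrangement inequality.

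Maximizing $U(\cdot;w)$ is thus a $K\times MK$ assignment problem, as in Xie et al. (2026). Shortest augmenting paths solve it in $O(MK^3)$ time (Crouse 2016). To maximize over profiles that use a given arm $m$, add a large constant to all edges at slot $(m,1)$.

**Exchanging plays.** Let $[x,y]_I$ be the map that follows $x$ on $I$ and $y$ elsewhere. The next lemma is the usual alternating path decomposition.

**Lemma 3.** *Let $x,y$ be matchings, and let $S$ be a set of slots occupied in $x$ but not in $y$. There are disjoint sets of plays $I_v$, $v\in S$, with $v\in x(I_v)\subseteq y(I_v)\cup\{v\}$. For every union $I$ of these sets, both $[x,y]_I$ and $[y,x]_I$ are matchings.*

Its first consequence is the reason that pessimism about capacity is safe.

**Lemma 4.** *Let $w$ be admissible and let $a$ maximize $U(\cdot;w)$. Put $w'_{m,j}=w_{m,j}$ for $m\in\operatorname{supp}(a)$, and $w'_{m,j}=w_{m,1}$ otherwise. Then $U(a';w')\le U(a;w)$ for every profile $a'$.*

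In words, an optimal profile stays optimal when every unused arm is given unlimited capacity. The second consequence describes the cost of exploration.

**Lemma 5.** *Let $a^\circ$ be an optimal profile.*

*(a) Every profile satisfies $\operatorname{gap}(a)\ge\sum_mg_mN_m(a)$.*

*(b) The smallest gap among profiles using arm $m$ is $g_m$. It is attained by a profile supported in $\operatorname{supp}(a^\circ)\cup\{m\}$.*

*(c) Let $w$ be admissible, with $|w-w^*|\le\epsilon$ on all slots of the arms in $\operatorname{supp}(a^\circ)$. If a maximizer of $U(\cdot;w)$ uses an arm $m\notin\mathcal O$, then $w_{m,1}\ge\mu_m+\delta_m-2\epsilon\|\alpha\|_1/\alpha_K$.*

### 5.2 Efficient Learning Algorithm

**Optimism, pessimism and probing.** Suppose that before round $t$, arm $m$ has been visited in $n_m$ rounds and has returned $s_m$ reward samples. Then $s_m\ge n_m$, because the first unit always exists. Let $\hat\mu_m$ be the mean of these samples, each divided by the weight of its play. With $\ln_+x=(\ln x)_+$, define
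$$\phi(x)=\ln_+x+3\ln(1+\ln_+x),\qquad b(t,s)=\sigma\sqrt{\frac2s\,\phi\Big(\frac{Kt}{Ms}\Big)},\qquad\bar\mu_m=\big(\hat\mu_m+b(t,s_m)\big)_+ .$$
Note that $\phi(x)\le4\ln_+x$, and that $b$ is nondecreasing in $t$ and nonincreasing in $s$.

Capacities are estimated from blocks of visits. For $u=1,2,4,\dots$, *block $u$* of an arm consists of its visits numbered $u,\dots,2u-1$. Let $u(n)$ be the last block completed within $n$ visits, so that $n/4<u(n)\le n$. Let $\hat P_{m,j}$ be the fraction of visits in block $u(n_m)$ with capacity at least $j$. Define
$$\lambda(t,u)=\sqrt{\frac2u\ln\frac{Jt}u},\qquad\underline P_{m,1}=1,\qquad\underline P_{m,j}=\big(\hat P_{m,j}-\lambda(t,u(n_m))\big)_+\quad(j\ge2).$$

The algorithm uses the two admissible arrays
$$w^{(t)}_{m,j}=\bar\mu_m\underline P_{m,j},\qquad\hat w^{(t)}_{m,j}=(\hat\mu_m)_+\hat P_{m,j}.$$
Arm $m$ is *mature* in round $t$ if $n_m\ge\ln^2t$.

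**Algorithm 1: `MSB-PRS-OPP`** (ties are broken by a fixed rule)

1. In round $t\le M$, play a profile that uses arm $t$.
2. In round $t>M$, compute a *candidate* $\tilde a$ maximizing $U(\cdot;w^{(t)})$.
3. If every arm of $\operatorname{supp}(\tilde a)$ is mature, play $\tilde a$. This is a *regular round*.
4. Otherwise choose an immature arm $m\in\operatorname{supp}(\tilde a)$. Play a maximizer of $U(\cdot;\hat w^{(t)})$ among the profiles that use $m$. This is a *probe of $m$*.

A probe of $m$ increases $n_m$. Hence rounds $1,\dots,T$ contain at most $M\ln^2T$ probes.

For the analysis, we draw all rewards and capacities in advance, as independent sequences for each arm that are read in order. Let $\hat\mu_m[s]$ be the mean of the first $s$ rewards of arm $m$. Let $\xi_{m,n}$ be the value of $\max_j|\hat P_{m,j}-P_{m,j}|$ after $n$ visits. Define
$$G_{m,s}=\sup_{s'\ge s}\big|\hat\mu_m[s']-\mu_m\big|,\qquad Z_{m,t}=\sup_{s\ge1}\big(\mu_m-\hat\mu_m[s]-b(t,s)\big)_+ .$$
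For $t>M$, let $Y_t=\max_{m,j}(\underline P_{m,j}-P_{m,j})_+$, evaluated in round $t$.

Call a family $(X_i)$ of nonnegative random variables *$\nu$-light* if $\sum_i\mathbb P[X_i>x]\le\nu/x^2$ for all $x>0$.

**Lemma 6.** *For every arm $m$ and every $x>0$:*

*(a) $\mathbb P[G_{m,s}>x]\le2e^{-sx^2/(2\sigma^2)}$ and $\mathbb P[\xi_{m,n}>x]\le2e^{-nx^2/2}$. Hence $(G_{m,s})_s$ is $4\sigma^2$-light and $(\xi_{m,n})_n$ is $4$-light.*

*(b) The family $(Z_{m,t})_{t\ge1}$ is $(C\sigma^2M/K)$-light.*

*(c) The family $(Y_t)_{t>M}$ is $1$-light.*

**Regret upper bounds.** With $\alpha_{K+1}=0$, put
$$\Phi(\alpha)=\sum_{j=1}^K(\alpha_j-\alpha_{j+1})\sqrt{j\ln\frac{eK}j},\qquad\Gamma_T=M(\Delta_{\max}+\alpha_1\sigma K)\ln^2(KT).$$
Since $j^2/K\le j\ln(eK/j)\le K$, we have
$$\|\alpha\|_1/\sqrt K\le\Phi(\alpha)\le\alpha_1\sqrt K.\tag{2}$$

**Theorem 7.** *On every instance and for every $T$, Algorithm 1 satisfies*
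$$\mathrm{Reg}_T\le C\Big(\sigma\Phi(\alpha)\sqrt{MT}+\mu_{\max}A\sqrt{T\ln J}+\Gamma_T\Big).$$
*In particular, $\mathrm{Reg}_T\le C\big(\alpha_1\sigma\sqrt{MKT}+\alpha_1\mu_{\max}K\sqrt{T\ln J}+\Gamma_T\big)$.*

The key proof idea is that, by Lemma 4, an underestimated capacity is charged only in rounds when its arm is observed. The charge is proportional to the weight that one fixed optimal profile puts on the arm. These weights add up to at most $A$ over all arms, so no factor $\sqrt M$ appears.

**Corollary 8.** *Consider all instances with $\alpha_1\le\bar\alpha$, $\mu_{\max}\le\bar\mu$, $\sigma$-subgaussian rewards and finite costs at most $\bar c$. Suppose that*
$$T\ge\frac{3M\sigma^2}{\bar\mu^2}\qquad\text{and}\qquad T\ge M(M+K)\Big(1+\frac{\bar c}{\bar\alpha\bar\mu}\Big)^2\ln^4(KT).$$
*Then the minimax regret over this class is within absolute constant factors of*
$$\bar\alpha\sigma\sqrt{MKT}+\bar\alpha\bar\mu K\sqrt{T\ln J},$$
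*and Algorithm 1 attains it.*

For constant $\sigma$ and $\mu_{\max}$, this improves the upper bound of Xie et al. (2026) by a factor of order $\sqrt{\min\{K,M/\ln J\}\ln KT}$. It improves their lower bound by a factor of order $1+\sqrt{K\ln J/M}$.

**Theorem 9.** *On every instance, Algorithm 1 has the following properties.*

*(a) $\limsup_{T\to\infty}\mathrm{Reg}_T/\ln T\le\kappa$. If $\mathcal O=[M]$, the regret is bounded in $T$.*

*(b) For every $T$,*
$$\mathrm{Reg}_T\le C\Big(\frac{\|\alpha\|_1(\alpha_1\sigma^2M+\mu_{\max}^2A)}{\Delta}\ln(KT)+\Gamma_T\Big).$$

Part (a) shows that Algorithm 1 is consistent. With Theorem 2, it gives $\mathrm{Reg}_T/\ln T\to\kappa$ on every Gaussian instance. By (1), the earlier factor $K^2$ disappears from the coefficient of $\ln T$. The proof shows that, apart from a number of rounds with finite expectation, regular rounds are optimal and each probe of $m$ costs exactly $g_m$. Part (b) reduces the finite-time coefficient of $\ln(KT)/\Delta$ from order $MK^2$ to order $K(M+K)$.

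**Discussion on tightness.** Corollary 8 takes the worst case over weights, as the earlier bounds do. For a fixed weight vector, summation by parts gives
$$\Phi(\alpha)\le\sqrt{\ln(eK)}\sum_k\frac{\alpha_k}{\sqrt k}\le\ln^{3/2}(eK)\max_j\alpha_j\sqrt j .$$
Thus the two leading terms of Theorem 7 match Theorem 1 within factors $O(\ln^{3/2}(eK))$ and $O(\sqrt{\ln J})$, for every weight vector. We do not claim that $\Gamma_T$, the horizon threshold or Theorem 9(b) is tight.

## 6 Synthetic Example

The following hand calculation shows why probes use a second matching. Take $M=K=2$, $\alpha=(2,1)$, $\mu=(2,1)$ and capacities equal to $2$. Let $c_{2,2}=1/2$, and let all other costs be zero.

The optimal profile sends both plays to arm 1. We have $g_{1,2}=2$ and $g_{2,2}=3/2$, so $\delta_2=1$, $g_2=3/2$ and $\kappa=3\sigma^2$. When the index of arm 2 is just above $2$, optimism sends play 1 there. Paying $g_{1,2}$ for each required sample would give the coefficient $4\sigma^2$. A probe sends play 2 instead.

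## 7 Conclusion

We determined the minimax regret of MSB-PRS up to absolute constants and its asymptotic regret on Gaussian instances exactly. One polynomial-time algorithm attains both. Unknown capacities add a worst-case term that depends on the number of arms only through $\ln\min\{M,K\}$, and they add no term to the coefficient of $\ln T$. The analysis relies on two features of the model: capacities are at least one, and they are observed on every visit.

## Appendix

We use three standard facts.

**(F1)** Let $S_s$ be the sum of the first $s$ terms of an independent, centered, $\sigma$-subgaussian sequence. For real $N,x>0$,
$$\mathbb P[\exists s\le N:S_s\ge x]\le e^{-x^2/(2N\sigma^2)},\qquad\mathbb P[\exists s\ge N:S_s\ge sx]\le e^{-Nx^2/(2\sigma^2)}.$$
Both follow from Ville's inequality for $\exp(\eta S_s-s\eta^2\sigma^2/2)$, with $\eta=x/(N\sigma^2)$ and $\eta=x/\sigma^2$ respectively.

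**(F2)** The empirical distribution function of $u$ i.i.d. samples differs from the true one by more than $x$ in supremum norm with probability at most $2e^{-2ux^2}$ (Massart 1990).

**(F3)** For any event $F$, $\mathbb P[F]+\mathbb P'[F^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Suppose two Gaussian instances differ only by a shift $d$ in $\mu_m$. By the chain rule, the divergence between the laws of the histories is $d^2/(2\sigma^2)$ times the expected number of reward samples from arm $m$.

### A.1 Proof of Lemma 3

Call play $k'$ the *successor* of play $k$ if $x(k')=y(k)$. Each play has at most one successor and at most one predecessor. For $v\in S$, the play $x^{-1}(v)$ has no predecessor. Let $I_v$ be the chain of successors that starts at this play.

These chains are finite and disjoint, and $v\in x(I_v)\subseteq y(I_v)\cup\{v\}$. A union $I$ of them is closed under taking successors and predecessors. Hence $x(k')=y(k)$ never holds with exactly one of $k,k'$ in $I$, and both hybrid maps are injective. ∎

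### A.2 Proof of Lemma 4

Let $y$ and $x$ be the matchings of $a$ and $a'$. Then $y$ has maximum $w$-weight among all matchings. Apply Lemma 3 with $S$ the set of slots of $x$ on arms outside $\operatorname{supp}(a)$.

Fix $v=(m,j)\in S$. In $[x,y]_{I_v}$, the slot $v$ is the only occupied slot outside $\operatorname{supp}(a)$. Move its occupant to $(m,1)$. The resulting matching has $w$-weight $W_{w'}(x,I_v)+W_w(y,[K]\setminus I_v)$. The optimality of $y$ gives $W_{w'}(x,I_v)\le W_w(y,I_v)$.

Let $I=\bigcup_vI_v$. Plays outside $I$ are placed by $x$ on $\operatorname{supp}(a)$, where $w'=w$. Therefore
$$U(a';w')=W_{w'}(x,I)+W_w(x,[K]\setminus I)\le W_w([y,x]_I)\le W_w(y)=U(a;w).\qquad∎$$

### A.3 Proof of Lemma 5

Let $y$ be the matching of $a^\circ$ and write $W_*=W_{w^*}$. Suppose a matching $x$ puts play $k$ in a slot $v$ of an arm $m\notin\mathcal O$. Then $k$ is alone on $m$ in $[x,y]_{I_v}$, so this matching has weight at most $V-g_{k,m}$. That is,
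$$W_*(y,I_v)-W_*(x,I_v)\ge g_{k,m}.\tag{3}$$

**(a)** Let $x$ be the matching of $a$. Let $S$ be its slots on arms outside $\mathcal O$, and let $I=\bigcup_{v\in S}I_v$. Summing (3) gives
$$V\ge W_*([y,x]_I)\ge U(a;w^*)+\sum_mg_mN_m(a).$$

**(b)** The smallest gap equals $g_m$ by (a) and the definitions. If $m\in\operatorname{supp}(a^\circ)$, the profile $a^\circ$ attains it. Otherwise let $x$ be the matching of a best profile using $m$, and take $I=I_{(m,1)}$. We have
$$W_*([x,y]_I)+W_*([y,x]_I)=W_*(x)+V,\qquad W_*([y,x]_I)\le V.$$
Thus $W_*([x,y]_I)\ge W_*(x)$. The profile induced by $[x,y]_I$ uses $m$ and has the required support.

**(c)** Let $x$ be the matching of the maximizer. Let $v=(m,1)$ and $k=x^{-1}(v)$. Comparing $x$ with $[y,x]_{I_v}$ gives $W_w(y,I_v)\le W_w(x,I_v)$. All slots in these two sums, except $v$, lie on arms of $a^\circ$. Since $w^*_{m,1}=\mu_m$, inequality (3) yields
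$$\alpha_k\delta_m\le g_{k,m}\le2\epsilon\|\alpha\|_1+\alpha_k(w_{m,1}-\mu_m).$$
Divide by $\alpha_k\ge\alpha_K$. ∎

### A.4 Proof of Lemma 6

**(a)** Apply (F1) to both signs, and apply (F2) with $u(n)>n/4$. Lightness follows from $\sum_{s\ge1}e^{-\beta s}\le1/\beta$.

**(b)** Rescale so that $\sigma=1$. Put $N=Kt/M$ and $S_s=s(\mu_m-\hat\mu_m[s])$. If $Z_{m,t}>x$, then for some $s$,
$$S_s>\sqrt{2s\phi(N/s)}+sx.$$
By (F1), the indices $s\ge N$ contribute probability at most $e^{-Nx^2/2}$.

Cover the remaining indices by the intervals $[Ne^{-i-1},Ne^{-i}]$, $i\ge0$. On the $i$-th interval, $\phi(N/s)\ge\phi_i:=i+3\ln(1+i)$. Cut this interval into $i+1$ pieces $[z,rz]$, where $r=e^{1/(i+1)}$. By (F1), each piece contributes at most
$$\exp\Big(-\frac{(\sqrt{2z\phi_i}+zx)^2}{2rz}\Big)\le\exp\Big(-\frac{\phi_i}r-\frac{zx^2}{2r}\Big).$$
Since $1/r\ge1-1/(i+1)$ and $\phi_i\le4i$, we have $\phi_i/r\ge\phi_i-4$. Also $z/(2r)\ge Ne^{-i}/15$. Hence
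$$\mathbb P[Z_{m,t}>x]\le e^{-Nx^2/2}+e^4\sum_{i\ge0}\frac{e^{-i}}{(1+i)^2}\exp\Big(-\frac{Ne^{-i}x^2}{15}\Big).$$
Summing over $t$ gives at most $\frac M{Kx^2}\big(2+15e^4\sum_i(1+i)^{-2}\big)$.

**(c)** If $Y_t>x$, there are an arm $m$ and a power of two $u<t$ for which two events occur:

- arm $m$ makes its $u$-th visit before round $t$;
- the empirical distribution of its block $u$ has error greater than $\lambda(t,u)+x$.

The first event is decided before any capacity in block $u$ is read, so the two events are independent. At most $J$ arms are visited per round, so the probabilities of the first event sum over $m$ to at most $Jt/u$. By (F2),
$$\mathbb P[Y_t>x]\le\sum_{u<t}\frac{Jt}u\cdot2\Big(\frac u{Jt}\Big)^4e^{-2ux^2}\le2\sum_{u<t}\Big(\frac ut\Big)^3e^{-2ux^2},$$
where $u$ ranges over powers of two. Now $\sum_{t>u}(u/t)^3\le u/2$ and $ue^{-2ux^2}\le2\int_{u/2}^ue^{-2zx^2}dz$. Therefore
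$$\sum_t\mathbb P[Y_t>x]\le2\int_0^\infty e^{-2zx^2}dz=\frac1{x^2}.\qquad∎$$

### A.5 Proof of Theorem 1

**(a)** We follow the two-instance argument of Lattimore and Szepesvári (2020, Theorem 15.2). All capacities equal $K$, and rewards are Gaussian with variance $\sigma^2$. Plays $1,\dots,j$ can use every arm at zero cost. The other plays can use only arm 1, also at zero cost. Put $\epsilon=\frac\sigma2\sqrt{(M-1)/(jT)}$, so that $3\epsilon\le\bar\mu$.

In the first instance, $\mu_1=2\epsilon$ and all other means equal $\epsilon$. Let $L_m$ count the assignments of plays $1,\dots,j$ to arm $m$. Some $m\ne1$ has $\mathbb EL_m\le jT/(M-1)$. The second instance raises this arm's mean to $3\epsilon$, so the divergence is at most $1/2$.

Let $F=\{L_1\le jT/2\}$. The sum of gaps is at least $\alpha_j\epsilon jT/2$ on $F$ in the first instance, and on $F^c$ in the second. By (F3), one of the two regrets is at least
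$$\frac{e^{-1/2}}8\alpha_j\epsilon jT\ge\frac1{27}\sigma\alpha_j\sqrt{j(M-1)T}.$$

**(b)** Put $\epsilon=\sqrt{\ln q/(8T)}<1/2$. Play $k<q$ can use only arm $k$, and plays $k\ge q$ can use every arm. All finite costs are zero. For $i\in[q]$, define instance $i$ with deterministic rewards as follows.

- Arm $m<q$ has reward $\bar\mu$. Its capacity is $K$ with probability $\frac12+\epsilon\mathbf 1\{m=i\}$, and $1$ otherwise.
- Arm $q$ has capacity $K$ and reward $\bar\mu(1+\epsilon)/2$.
- Arm $m>q$ has capacity $K$ and reward $\bar\mu/2$.

A play $k\ge q$ on an arm $m<q$ has rank at least two. It therefore earns $\alpha_k\bar\mu(\frac12+\epsilon\mathbf 1\{m=i\})$ in expectation, wherever the other plays go. In instance $i$, its best arm is $i$, and every other arm loses at least $\alpha_k\bar\mu\epsilon/2$.

Let $\Lambda_i$ be the likelihood ratio of instance $i$ to instance $q$ for the whole table of capacities in $T$ rounds. Then $\mathbb E_q\Lambda_i^2\le(1+4\epsilon^2)^T\le\sqrt q$. For every $k$ and $t$, the Cauchy–Schwarz inequality gives
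$$\frac1q\sum_{i=1}^q\mathbb P_i[a_k^{(t)}=i]\le\frac1q\Big(\sum_i\mathbb E_q\Lambda_i^2\Big)^{1/2}\Big(\sum_i\mathbb P_q[a_k^{(t)}=i]\Big)^{1/2}\le q^{-1/4}.$$
The average regret over the $q$ instances is thus at least $(1-2^{-1/4})\frac{\bar\mu\epsilon T}2\sum_{k\ge q}\alpha_k$. Finally, $(1-2^{-1/4})/(2\sqrt8)>1/36$. ∎

### A.6 Proof of Theorem 2

Fix $m\notin\mathcal O$ and $\eta>0$. Form a second instance by raising $\mu_m$ by $\delta_m+\eta$. Let $k$ attain the minimum defining $\delta_m$. The profile attaining $g_{k,m}$ now has utility $V+\alpha_k\eta$, while profiles avoiding $m$ still have utility at most $V$.

Let $L_m=\sum_{t\le T}N_m(a^{(t)})$, which bounds the number of reward samples from $m$. Let $F$ be the event that $m$ is visited in at least $T/2$ rounds. By Lemma 5(a) and (F3), the two regrets satisfy
$$\mathrm{Reg}_T+\mathrm{Reg}'_T\ge\frac T4\min\{g_m,\alpha_K\eta\}\exp\Big(-\frac{(\delta_m+\eta)^2}{2\sigma^2}\mathbb EL_m\Big).$$
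Consistency gives $\liminf_T\mathbb EL_m/\ln T\ge2\sigma^2/(\delta_m+\eta)^2$. By Lemma 5(a), $\mathrm{Reg}_T\ge\sum_{m\notin\mathcal O}g_m\mathbb EL_m$. Let $\eta\downarrow0$. ∎

### A.7 Proof of Theorem 7

**Technical preparation.** Let $(X_i)$ be $\nu$-light and $\theta>0$. Integrating the tails gives the first inequality below. The second holds for any random index set $I$ with $|I|\le N$, and follows from the first with $\theta=\sqrt{\nu/N}$:
$$\sum_i\mathbb E(X_i-\theta)_+\le\frac\nu\theta,\qquad\mathbb E\sum_{i\in I}X_i\le2\sqrt{\nu N}.\tag{4}$$
For $0<S\le N$, the Cauchy–Schwarz inequality with the measure $s^{-1/2}ds$ gives
$$\int_0^S\sqrt{\frac{\ln(N/s)}s}\,ds\le2\sqrt{S\big(\ln(N/S)+2\big)}.\tag{5}$$
Put $h_m(s)=G_{m,s}+b(T,s)$, which is nonincreasing in $s$. By Lemma 6(a),
$$\mathbb Eh_m(s)\le C\sigma\sqrt{\ln(KT)/s},\qquad\mathbb E\xi_{m,n}\le C/\sqrt n.\tag{6}$$
For $n\le T$, put $\bar\lambda_n=\sqrt{8\ln(4JT/n)/n}$. Then $\lambda(t,u(n))\le\bar\lambda_n$ for $n<t\le T$.

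Initialization and probes take at most $M(1+\ln^2T)$ rounds, so they cost at most $C\Gamma_T$. All sums over $t$ below run over regular rounds $t\le T$.

**Step I: One regular round.** Fix an optimal profile $a^*$. Let $A_m^*$ be the total weight it puts on arm $m$ at ranks two and higher. Play 1 always has rank one, so $\sum_mA^*_m\le A$.

Write $a=a^{(t)}$ and $w=w^{(t)}$, and let $w'$ be the array of Lemma 4. That lemma gives
$$\operatorname{gap}(a)\le\big[U(a^*;w^*)-U(a^*;w')\big]+\big[U(a;w)-U(a;w^*)\big].\tag{7}$$

Consider the first bracket. If $m\notin\operatorname{supp}(a)$, then $w^*_{m,j}-w'_{m,j}\le\mu_m-\bar\mu_m\le Z_{m,t}$. If $m\in\operatorname{supp}(a)$, then
$$w^*_{m,j}-w'_{m,j}=(\mu_m-\bar\mu_m)\underline P_{m,j}+\mu_m(P_{m,j}-\underline P_{m,j})\le Z_{m,t}+\mathbf 1\{j\ge2\}\mu_{\max}(\xi_{m,n_m}+\bar\lambda_{n_m}).$$

For the second bracket, put $o_m=(\bar\mu_m-\mu_m)_+$, so that $o_m\le h_m(s_m)$. We have $0\le\bar\mu_m\le\mu_{\max}+o_m$ and $\underline P_{m,j}-P_{m,j}\le\min\{Y_t,\xi_{m,n_m}\}$. Hence
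$$w_{m,j}-w^*_{m,j}=(\bar\mu_m-\mu_m)P_{m,j}+\bar\mu_m(\underline P_{m,j}-P_{m,j})\le o_mP_{m,j}+\mathbf 1\{j\ge2\}(\mu_{\max}Y_t+o_m\xi_{m,n_m}).$$

Therefore $\operatorname{gap}(a)\le Q_1+\dots+Q_5$, where
$$Q_1=\sum_k\alpha_kZ_{a_k^*,t},\qquad Q_2=\mu_{\max}\sum_{m\in\operatorname{supp}(a)}A_m^*(\xi_{m,n_m}+\bar\lambda_{n_m}),\qquad Q_3=\mu_{\max}AY_t,$$
$$Q_4=\sum_k\alpha_kP_{a_k,\ell_k(a)}\,o_{a_k},\qquad Q_5=A\sum_{m\in\operatorname{supp}(a)}o_m\xi_{m,n_m}.$$

**Step II: Underestimated rewards.** By Lemma 6(b), (4) and (2),
$$\mathbb E\sum_tQ_1\le C\|\alpha\|_1\sigma\sqrt{MT/K}\le C\sigma\Phi(\alpha)\sqrt{MT}.$$

**Step III: Capacities.** Each value of $n_m$ occurs in at most one round that visits $m$. By (5) and (6),
$$\mathbb E\sum_tQ_2\le\mu_{\max}\sum_mA_m^*\sum_{n\le T}(\mathbb E\xi_{m,n}+\bar\lambda_n)\le C\mu_{\max}A\sqrt{T\ln J}.$$
Lemma 6(c) and (4) give $\mathbb E\sum_tQ_3\le2\mu_{\max}A\sqrt T$.

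**Step IV: Overestimated rewards.** Given the past, $P_{a_k,\ell_k(a)}$ is the probability that play $k$ is served, and $o_{a_k}$ is determined. Since $\alpha_k=\sum_{j\ge k}(\alpha_j-\alpha_{j+1})$,
$$\mathbb E\sum_tQ_4\le\sum_j(\alpha_j-\alpha_{j+1})\,\mathbb EH_j.$$
Here $H_j$ is the sum of $h_m(s_m)$ over all units served to plays $1,\dots,j$ in regular rounds. For each unit, $m$ is its arm and $s_m$ is the count at the start of its round.

Let $S_m$ be the number of these units on arm $m$, so that $\sum_mS_m\le jT$. At most $K$ units are served per round. Thus the $i$-th such unit on arm $m$ is served when $s_m\ge\max\{1,i-K\}$. By monotonicity,
$$H_j\le\sum_m\Big(Kh_m(1)+\sum_{s\le S_m}h_m(s)\Big).\tag{8}$$

The family $(G_{m,s})_{m,s}$ is $4\sigma^2M$-light. By (4), its contribution to the inner sums has expectation at most $4\sigma\sqrt{MjT}$. The function $S\mapsto\int_0^Sb(T,s)\,ds$ is concave and nondecreasing. By (5) with $N=KT/M$,
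$$\sum_m\sum_{s\le S_m}b(T,s)\le M\int_0^{jT/M}b(T,s)\,ds\le8\sigma\sqrt{MjT\ln(eK/j)}.$$
Bounding $\mathbb Eh_m(1)$ by (6) and summing over $j$ gives
$$\mathbb E\sum_tQ_4\le12\sigma\Phi(\alpha)\sqrt{MT}+C\Gamma_T.$$

**Step V: The product term.** Since $s_m\ge n_m$, we have $o_m\le h_m(n_m)$. For fixed $n$, the variable $h_m(n)$ depends only on the reward sequence, and $\xi_{m,n}$ only on the capacity sequence. By independence and (6),
$$\mathbb E\sum_tQ_5\le A\sum_m\sum_{n\le T}\mathbb Eh_m(n)\,\mathbb E\xi_{m,n}\le CAM\sigma\ln^{3/2}(KT)\le C\Gamma_T.$$

Adding Steps II–V proves the first bound. The second follows from (2) and $A\le\alpha_1K$. ∎

### A.8 Proof of Corollary 8

We have $\Delta_{\max}\le K(\bar\alpha\bar\mu+\bar c)$. The second condition on $T$ then gives
$$\Gamma_T\le\bar\alpha\bar\mu K\sqrt T+\bar\alpha\sigma\sqrt{MKT},$$
so Theorem 7 proves the upper bound.

The same condition implies $T\ge\ln K$. Apply Theorem 1 with all weights equal to $\bar\alpha$, with $j=K$, and with $q=\min\{M,\lfloor K/2\rfloor+1\}$. Then $K-q+1\ge K/2$ and $q\ge\sqrt J$. The larger of the two lower bounds is at least half their sum. ∎

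### A.9 Proof of Theorem 9

**Part (a).** If all profiles have the same utility, the regret is zero. Otherwise let $\gamma$ be the smallest positive difference between the true utilities of two profiles. Fix $\epsilon>0$ so small that $4\epsilon\|\alpha\|_1<\gamma$ and
$$\epsilon':=5\epsilon\|\alpha\|_1/\alpha_K<\delta_m\quad\text{for all }m\notin\mathcal O.$$

**Step I: Bad rounds are few.** Call arm $m$ *accurate* in a round if $G_{m,n_m}+\mu_{\max}\xi_{m,n_m}\le\epsilon$. For such an arm, $|\hat\mu_m-\mu_m|\le\epsilon$ and $|\hat w^{(t)}_{m,j}-w^*_{m,j}|\le\epsilon$ for all $j$.

For mature arms, both confidence widths are $O(\sqrt{\ln(Kt)}/\ln t)$. Hence there is a deterministic $t_0>M$ such that, in rounds $t\ge t_0$, every mature and accurate arm satisfies $|w^{(t)}_{m,j}-w^*_{m,j}|\le2\epsilon$ for all $j$.

Call round $t$ *bad* if at least one of the following holds, and *good* otherwise:

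1. $t<t_0$;
2. $Z_{m,t}>\epsilon$ for some $m$;
3. some mature arm is inaccurate;
4. some arm used by $a^{(t)}$ is inaccurate.

Let $B$ be the number of bad rounds over the infinite horizon. The second kind has finite expected count by Lemma 6(b). By Lemma 6(a), there is $\beta>0$ with
$$\mathbb P[G_{m,n}+\mu_{\max}\xi_{m,n}>\epsilon]\le4e^{-\beta n}.$$
The third kind therefore has expected count at most $4M\sum_t\sum_{n\ge\ln^2t}e^{-\beta n}<\infty$. The fourth has expected count at most $4M\sum_ne^{-\beta n}<\infty$, because each visit increases $n_m$. Thus $\mathbb EB<\infty$.

**Step II: Good regular rounds are optimal.** In such a round, all used arms are mature and accurate. Every unused arm has $w^*_{m,j}\le\bar\mu_m+\epsilon$. Each bracket in (7) is then at most $2\epsilon\|\alpha\|_1$. The gap is less than $\gamma$, so it is zero.

**Step III: Some optimal profile becomes mature.** Call a round $t>M$ *anchored* if some optimal profile uses only arms that are mature in round $t$. Suppose round $t$ is not anchored.

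By Step II, every earlier good regular round played an optimal profile. It therefore visited an arm that is immature in round $t$. There are at most $M\ln^2t$ such rounds, and at most $M\ln^2t$ earlier probes. Hence
$$t-1\le B+2M\ln^2t.$$
Choose $t_1$ such that $1+2M\ln^2t\le t/2$ for all $t\ge t_1$. Then at most $t_1+2B$ rounds are not anchored.

**Step IV: Good anchored probes cost $g_m$.** Consider such a probe of arm $m$, and let $a^\circ$ be an optimal profile on mature arms. By Lemma 5(b), some profile $z$ that uses $m$ has gap $g_m$ and support in $\operatorname{supp}(a^\circ)\cup\{m\}$. All arms of $z$ and of $a^{(t)}$ are accurate. Therefore
$$U(a^{(t)};w^*)\ge U(a^{(t)};\hat w^{(t)})-\epsilon\|\alpha\|_1\ge U(z;\hat w^{(t)})-\epsilon\|\alpha\|_1\ge U(z;w^*)-2\epsilon\|\alpha\|_1 .$$
By the choice of $\epsilon$, $\operatorname{gap}(a^{(t)})\le g_m$. In particular, such probes are free when $m\in\mathcal O$.

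**Step V: Counting the other probes.** Consider a good anchored probe of $m\notin\mathcal O$ in a round $t\le T$. The candidate uses $m$, so Lemma 5(c), applied with error $2\epsilon$, gives
$$\bar\mu_m\ge\mu_m+\delta_m-4\epsilon\|\alpha\|_1/\alpha_K.$$
Arm $m$ is accurate, so $\bar\mu_m\le\mu_m+\epsilon+b(T,s_m)$. It follows that $b(T,s_m)\ge\delta_m-\epsilon'$, and thus
$$1\le s_m\le\frac{2\sigma^2\phi(KT)}{(\delta_m-\epsilon')^2}.$$
Each probe increases $s_m$, so the right-hand side also bounds the number of these probes. Combining the five steps,
$$\mathrm{Reg}_T\le\sum_{m\notin\mathcal O}\frac{2\sigma^2g_m\,\phi(KT)}{(\delta_m-\epsilon')^2}+\Delta_{\max}(t_1+3\,\mathbb EB).$$
The last term does not depend on $T$, and $\phi(KT)/\ln T\to1$. Divide by $\ln T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. If $\mathcal O=[M]$, the sum is empty and the regret is bounded.

**Part (b).** We use the notation of Appendix A.7. Each of $Q_1,\dots,Q_4$ is a weighted sum of errors, with total weight at most $\|\alpha\|_1$. The errors are $Z$, $\mu_{\max}(\xi+\bar\lambda)$, $\mu_{\max}Y$ and $o$, respectively.

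Put $\theta=\Delta/(8\|\alpha\|_1)$. Obtain $Q_i'$ from $Q_i$ by replacing each error $X$ with $(X-\theta)_+$. In a regular round,
$$\operatorname{gap}(a^{(t)})\le\Delta/2+Q_1'+\dots+Q_4'+Q_5.$$
The gap is either zero or at least $\Delta$, so it is at most $2(Q_1'+\dots+Q_4'+Q_5)$.

A deterministic sequence bounded by $\sqrt{\nu/s}$ is $\nu$-light. The termwise sum of a $\nu$-light family and a $\nu'$-light family is $4(\nu+\nu')$-light. Hence $(h_m(s))_s$ is $C\sigma^2\ln(KT)$-light, and $(\xi_{m,n}+\bar\lambda_n)_{n\le T}$ is $C\ln(KT)$-light. Lemma 6 and the first inequality in (4) give
$$\mathbb E\sum_tQ_1'\le\frac{C\alpha_1\sigma^2M}\theta,\qquad\mathbb E\sum_t(Q_2'+Q_3')\le\frac{CA\mu_{\max}^2\ln(KT)}\theta .$$

For $Q_4'$, bound each weight by $\alpha_1$ and repeat the count leading to (8), with $j=K$ and the nonincreasing function $(h_m(s)-\theta)_+$. This gives
$$\mathbb E\sum_tQ_4'\le\alpha_1\sum_m\mathbb E\Big[Kh_m(1)+\sum_{s\ge1}(h_m(s)-\theta)_+\Big]\le\frac{C\alpha_1\sigma^2M\ln(KT)}\theta+C\Gamma_T.$$
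As before, $Q_5$ and the rounds that are not regular contribute at most $C\Gamma_T$. Substituting the value of $\theta$ completes the proof. ∎
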